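# Deep reversible Markov models attain the optimal approximation rates for arbitrarily biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible deep Markov models are designed to learn equilibrium kinetics from off-equilibrium data. Their known approximation bound requires two density ratios between data and equilibrium to be bounded, and it grows with the product of the two bounds. Here we remove both conditions. We prove that the optimal reversible model of dimension $cm$ has a squared Hilbert–Schmidt error of at most $c$ times the geometric mean of the optimal unconstrained errors of ranks $0,\dots,m-1$, where $c$ is an absolute constant. Reversible models therefore attain every polynomial and every exponential order of convergence that the singular value decomposition attains. A lower bound shows that the geometric mean cannot be replaced by the error at a comparable rank.

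**Keywords:** Markov state model, Koopman model, detailed balance, low-rank approximation, off-equilibrium data

## 1 Introduction

Markov state models and Koopman models reduce a stochastic dynamical system to a linear model on a few features (Prinz et al., 2011). The variational approach for Markov processes, VAMP, identifies the best such model with a truncated singular value decomposition of the Koopman operator (Wu and Noé, 2020). VAMPnets learn the features with neural networks (Mardt et al., 2018).

In molecular applications the dynamics satisfy detailed balance, but the data often consist of short trajectories started far from equilibrium. The truncated singular value decomposition is then generally not reversible. Reversibility can be restored by symmetrizing covariances (Chen et al., 2019), which is biased for such data, or by reweighting (Wu et al., 2017). Mardt, Pasquali, Noé and Wu (2019) built detailed balance into the model itself. Their main theorem (Proposition 1 there) states that if the initial, final and equilibrium densities satisfy $\rho_0\le C_0\mu$ and $\mu\le C_1\rho_1$, then the optimal model of dimension $d+1$ has squared error at most

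$$C_0C_1\sum_{i>d}\lambda_i^2, \tag{1}$$

where the $\lambda_i$ are the eigenvalues of the Koopman operator.

These hypotheses are restrictive for biased data. For the Ornstein–Uhlenbeck process they exclude every Gaussian initial distribution other than equilibrium. Reversible deep models remain in use (Raddi and Voelz, 2026), but we know of no later improvement of (1). The error bounds of Kostic et al. (2023) and Philipp et al. (2023), for example, concern kernel estimators in the equilibrium norm.

Our **contributions** are the following:

1. We bound the error of the optimal reversible model by the optimal unconstrained errors alone, with no condition on either density ratio. The models satisfy all normalization constraints exactly.
2. We deduce a necessary and sufficient condition for universal approximation, together with the optimal orders of convergence.
3. If $\mu\le C_1\rho_1$, we obtain models with the exact equilibrium distribution, at the cost of a factor $C_1^{1/m}$ that tends to one.
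4. We construct processes for which a geometric mean is also a lower bound.

## 2 Theory

### 2.1 Off-equilibrium data and the best unconstrained model

All densities refer to Lebesgue measure on a Borel subset of a Euclidean space. Let $p(x,y)$ be a transition density with equilibrium density $\mu$ and

$$\mu(x)p(x,y)=\mu(y)p(y,x).$$

Let $\rho_0$ be any initial density and put $\rho_1(y)=\int\rho_0(x)p(x,y)\,dx$. We assume $\mu>0$ and $\rho_1>0$ almost everywhere. This holds whenever $p>0$. It also follows from the hypotheses of (1) after restricting to $\{\mu>0\}$. The density $\rho_0$ may vanish.

Errors are measured, as in (1), in the Hilbert–Schmidt norm of operators from $L^2(\rho_1)$ to $L^2(\rho_0)$:

$$\|\hat p-p\|_{\rm HS}^2=\iint\rho_0(x)\frac{(\hat p(x,y)-p(x,y))^2}{\rho_1(y)}\,dx\,dy.$$

Minimizing this error is equivalent to maximizing the VAMP-E score (Wu and Noé, 2020). Put $T_0=\|p\|_{\rm HS}^2$. If $T_0<\infty$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the Koopman operator between these spaces. The smallest squared error of any kernel of rank at most $j$ is

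$$T_j=\sum_{i>j}\sigma_i^2.$$

### 2.2 Reversible deep Markov model

The model of Mardt et al. (2019) is

$$\hat p(x,y)=\boldsymbol\chi(x)^T\mathbf S\boldsymbol\chi(y)\,\hat\mu(y),\qquad \hat\mu=(\boldsymbol\chi^T\mathbf u)\rho_1,\qquad \mathbf S=\mathbf S^T. \tag{2}$$

We impose all three of their normalization constraints,

$$\boldsymbol\chi^T\mathbf 1=1,\qquad \int\hat\mu=1,\qquad \mathbf S\Big(\int\boldsymbol\chi\boldsymbol\chi^T\rho_1\Big)\mathbf u=\mathbf 1. \tag{3}$$

We also require $\boldsymbol\chi\ge0$ and $\hat\mu>0$. As in the proof of (1), $\boldsymbol\chi$ ranges over measurable functions, and the entries of $\mathbf S$ and $\mathbf u$ may have either sign.

Let $\mathcal E_d$ be the infimum of $\|\hat p-p\|_{\rm HS}^2$ over these models with $\dim\boldsymbol\chi\le d$. Let $\mathcal E_d^\mu$ be the infimum over those with $\hat\mu=\mu$. Clearly $T_d\le\mathcal E_d\le\mathcal E_d^\mu$.

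## 3 Deep reversible Markov models are rate-optimal approximators for biased data

The first proposition is our main result. The proofs of both propositions are in the Appendix.

**Proposition 1.** *There is an absolute constant $c\in\mathbb N$ such that, for every reversible process and initial density with $T_0<\infty$, and every $m\ge1$,*

$$\mathcal E_{cm}\le c\,(T_0T_1\cdots T_{m-1})^{1/m}. \tag{4}$$

*If in addition $\mu\le C_1\rho_1$, then*

$$\mathcal E^\mu_{cm}\le c\,C_1^{1/m}\,(T_0T_1\cdots T_{m-1})^{1/m}. \tag{5}$$

**Corollary.** *$\mathcal E_d\to0$ if and only if $T_0<\infty$. In that case, for each $\alpha>0$:*

1. *$\mathcal E_d=O(d^{-\alpha})$ if and only if $T_d=O(d^{-\alpha})$.*
2. *$\mathcal E_d=O(e^{-bd^\alpha})$ for some $b>0$ if and only if $T_d=O(e^{-b'd^\alpha})$ for some $b'>0$.*

*Proof.* Every model has finite norm, so $T_0=\infty$ gives $\mathcal E_d=\infty$. Otherwise $T_j\to0$, and so do the geometric means. The rates follow from $T_d\le\mathcal E_d$, (4) and monotonicity in $d$, using $m!\ge(m/e)^m$ and $m^{-1}\sum_{j<m}j^\alpha\sim m^\alpha/(\alpha+1)$. ∎

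Under the hypotheses of (1), truncating the eigenexpansion gives $T_j\le C_0C_1\sum_{i>j}\lambda_i^2$. The Corollary therefore includes every polynomial or exponential order that (1) provides.

One might hope for $\mathcal E_{cm}\le cT_m$. The next proposition rules this out, even when $C_0\le2$ and $C_1=1$.

**Proposition 2.** *For every $m\ge1$ and $a_1\ge\dots\ge a_{2m}>0$ there are $\varepsilon>0$ and a reversible process on $[0,1]$, with $\mu=\rho_1=1$ and $0<\rho_0\le2$, such that*

$$T_j\le\varepsilon a_j\quad(1\le j\le2m),\qquad \mathcal E_m\ge\frac\varepsilon8\,(a_1\cdots a_{2m})^{1/(2m)}.$$

*In particular, for each fixed $m$ the ratio $\mathcal E_m/T_2$ can be arbitrarily large.*

**Method and relation to earlier techniques.** The bound (1) comes from truncating the equilibrium eigenexpansion, which in general can have infinite error. We instead use Gaussian elimination with a determinant as potential. Symmetric pivots make the remainder nearly triangular when states are ordered by $\rho_0\rho_1/\mu^2$. The triangular part is then approximated row by row. Finally, normalization is restored on a sequence of cells, whose number is controlled by the same determinant.

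Several ingredients are borrowed. Averaging over pivots with the Cauchy–Binet formula is the idea of volume sampling (Deshpande et al., 2006). The row-by-row step adapts the residual phases of Bhaskara et al. (2019) and the determinant potential of Cohen et al. (2020). The cells follow the discretizing sequences of interpolation theory (Brudnyi and Krugljak, 1991). Geometric means were used to transfer convergence rates by DeVore et al. (2013), for reduced bases.

## 4 Example

Consider the Ornstein–Uhlenbeck transition $y=\theta x+\sqrt{1-\theta^2}\,\xi$, with $0<\theta<1$ and $\xi$ standard normal. Let $\rho_0$ be Gaussian with mean $a$ and variance $v$. Unless $(a,v)=(0,1)$, a finite $C_0$ requires $v<1$ and a finite $C_1$ requires $v>1$. So (1) applies only at equilibrium.

By Mehler's formula, $\sigma_i=r^{i-1}$ with $r^2=\theta^2v/(\theta^2v+1-\theta^2)$. Proposition 1 gives

$$\frac{r^{2cm}}{1-r^2}\le\mathcal E_{cm}\le\frac{c\,r^{m-1}}{1-r^2}$$

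for every Gaussian start, uniformly in its displacement $a$.

## 5 Conclusion

Imposing detailed balance preserves the polynomial and exponential orders of convergence of Koopman models, however biased the data are. It can nevertheless be arbitrarily costly at a fixed dimension.

Our constant $c$ is very large and has not been optimized, so (1) remains useful in small dimension when its hypotheses hold. The bound (4) makes no claim about $\hat\mu$, whereas (5) does. Proposition 2 does not decide whether the factor $T_0$ is needed in (4). We have not treated nonnegativity of $\hat p$ or finite-sample errors.

## References

- A. Bhaskara, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.
- Yu. Brudnyi, N. Krugljak. *Interpolation Functors and Interpolation Spaces I*. North-Holland, 1991.
- W. Chen, H. Sidky, A. Ferguson. Nonlinear discovery of slow molecular modes using state-free reversible VAMPnets. *J. Chem. Phys.* 150, 2019.
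- M. Cohen, C. Musco, J. Pachocki. Online row sampling. *Theory Comput.* 16, 2020.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2, 2006.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. AMS* 5, 1954.
- Y. Jiang, W. Hager, J. Li. The geometric mean decomposition. *Linear Algebra Appl.* 396, 2005.
- V. Kostic, K. Lounici, P. Novelli, M. Pontil. Sharp spectral rates for Koopman operator learning. arXiv:2302.02004, 2023.
- A. Mardt, L. Pasquali, H. Wu, F. Noé. VAMPnets for deep learning of molecular kinetics. *Nat. Commun.* 9, 2018.
- A. Mardt, L. Pasquali, F. Noé, H. Wu. Deep learning Markov and Koopman models with physical constraints. arXiv:1912.07392, 2019.
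- F. Philipp, M. Schaller, K. Worthmann, S. Peitz, F. Nüske. Error bounds for kernel-based approximations of the Koopman operator. arXiv:2301.08637, 2023.
- J.-H. Prinz et al. Markov models of molecular kinetics: generation and validation. *J. Chem. Phys.* 134, 2011.
- R. Raddi, V. Voelz. Deep generative Markov state models with experimental restraints. arXiv:2609.27236, 2026.
- H. Wu, F. Noé. Variational approach for learning Markov processes from time series data. *J. Nonlinear Sci.* 30, 2020.
- H. Wu, F. Nüske, F. Paul, S. Klus, P. Koltai, F. Noé. Variational Koopman models. *J. Chem. Phys.* 146, 2017.

## Appendix

### A.1 Notation

Put

$$z=\sqrt{\rho_1},\qquad \omega=\frac{\rho_0\rho_1}{\mu^2},\qquad A(x,y)=\frac{\mu(x)p(x,y)}{z(x)z(y)},\qquad M(x,y)=\sqrt{\omega(x)}\,A(x,y).$$

Kernels act by integration with respect to $dy$. We write $\|\cdot\|$ for the $L^2$ norm of a function or kernel, $\|F\|_\omega^2=\iint\omega(x)F(x,y)^2$, and $\rho(B)=\int_B\rho$. All $O(\cdot)$ constants below are absolute.

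The kernel $A$ is symmetric and nonnegative, with $Az=\mu/z$. The singular values of $M$ are the $\sigma_i$. Since $Mz=\sqrt{\rho_0}$, we have $\sigma_1\ge1$.

A symmetric kernel $X$ defines $p_X(x,y)=z(x)X(x,y)z(y)/\mu(x)$, and $\|p_X-p\|_{\rm HS}=\|A-X\|_\omega$. The rows of $p_X$ integrate to one exactly when $Xz=Az$.

Define $D_\eta(M)=\det(I+M^*M/\eta)$. Until the last step of A.6, fix $n\in\mathbb N$, $\eta>0$ and $\Lambda$ with

$$\Lambda\ge2^{48},\qquad D_\eta(M)<\Lambda^n. \tag{6}$$

### A.2 Symmetric low-rank approximation

**Lemma 1.** *There is a symmetric step kernel $X$ of rank at most $5n$ with $\|A-X\|_\omega^2\le14n\eta\Lambda^3$.*

*Proof.* By a step kernel we mean a finite sum $\sum A_{ij}e_i(x)e_j(y)$, where the $e_i$ are normalized indicators of disjoint sets of finite measure on which $\omega$ is bounded. Symmetric step kernels approximate $A$ in $L^2((\omega(x)+\omega(y))\,dx\,dy)$, and $D_\eta$ is continuous in the Hilbert–Schmidt norm.

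For a step kernel, norms and singular values are those of the corresponding matrix, with $\omega$ replaced by its cell averages $\omega_i$. We may increase zero weights slightly and sort the weights. It thus suffices to prove the bound $13n\eta\Lambda^3$ when $A$ is a symmetric matrix, $W=\operatorname{diag}(\omega_i)$ with $0<\omega_1\le\omega_2\le\cdots$, and $M=W^{1/2}A$ satisfies (6).

*Step 1: symmetric elimination.* Let $P=MM^T(\eta I+MM^T)^{-1}$. For a unit vector $v$ and any $\xi$ with $\theta=\xi^TMv\ne0$,

$$\theta^2D_\eta\big(M-Mv\xi^TM/\theta\big)\le\eta\,D_\eta(M)\,\xi^TP\xi. \tag{7}$$

To see this, scale $\xi$ and rotate rows and columns so that $\xi$ and $v$ are the first coordinate vectors. By Cauchy–Binet,

$$D_\eta(M)=\sum_{|I|=|J|}\eta^{-|I|}\det(M_{IJ})^2.$$

The terms with $1\in I\cap J$ sum to the left side of (7) divided by $\eta$. By Cramer's rule, the terms with $1\notin I$ sum to $D_\eta(M)(1-P_{11})$. This proves (7).

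Let $P_s$ project onto the coordinates with $\omega_i>s$. Let $v_{s,a}$ be an orthonormal eigenbasis of $P_sAP_s$ in the range of $P_s$, with eigenvalues $\theta_{s,a}$. Put $\xi_{s,a}=W^{-1/2}v_{s,a}$. Then $\xi_{s,a}^TMv_{s,a}=\theta_{s,a}$, and

$$\int_0^\infty\sum_a\theta_{s,a}^2\,ds=\sum_{i,j}\min(\omega_i,\omega_j)A_{ij}^2=:Q(A),\qquad \int_0^\infty\sum_a\xi_{s,a}\xi_{s,a}^T\,ds=I.$$

For each of these pivots, the matrix in (7) is $W^{1/2}A^v$, where $A^v=A-Avv^TA/\theta$ is symmetric. Sum and integrate (7), and use $\operatorname{tr}P\le\log D_\eta(M)$. If $Q(A)>0$, some pivot satisfies

$$D_\eta(W^{1/2}A^v)\le\frac{\eta\log D_\eta(M)}{Q(A)}\,D_\eta(M).$$

While $Q>n\eta\Lambda^2$, a rank-one step therefore divides $D_\eta$ by at least $\Lambda$. Since $D_\eta\ge1$, we reach a symmetric $A'$ with

$$\operatorname{rank}(A-A')<n,\qquad Q(A')\le n\eta\Lambda^2,\qquad D_\eta(W^{1/2}A')<\Lambda^n.$$

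*Step 2: the triangular remainder.* Write $M'=W^{1/2}A'=L+R$, where $L$ is the strictly lower triangular part. Then $\|R\|^2\le Q(A')$ and $L^TL\preceq2M'^TM'+2R^TR$. For positive semidefinite matrices, $\det(I+Y_1+Y_2)\le\det(I+Y_1)e^{\operatorname{tr}Y_2}$. With $\eta'=2\eta\Lambda^2$ this gives

$$D_{\eta'}(L)<(e\Lambda)^n.$$

Read the rows of $L$ from the top, starting with the subspace $V=\{0\}$. Close a group of consecutive rows as soon as their squared distances to $V$ sum to at least $3\Lambda\eta'$.

When a group closes, let $G$ consist of its rows and all later rows, projected onto $V^\perp$. For $i$ in the group, let $G^{(i)}$ consist of the later rows, projected onto $(V+\mathbb RL_i)^\perp$. Expand $D_{\eta'}(G)$ in Gram determinants and keep the row sets with exactly one row in the group:

$$D_{\eta'}(G)\ge\sum_{i\text{ in the group}}\frac{\|G_i\|^2}{\eta'}\,D_{\eta'}(G^{(i)}).$$

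Hence some $i$ has $D_{\eta'}(G^{(i)})\le D_{\eta'}(G)/(3\Lambda)$. Add $L_i$ to $V$ and start the next group. Fewer than $n$ groups can close.

Form $\hat L$ by keeping the last row of each closed group, and projecting every other row onto the subspace $V$ in use when it was read. That subspace is spanned by earlier rows, so $\hat L$ is strictly lower triangular. Its rank is at most $2n$, and $\|L-\hat L\|^2\le3n\Lambda\eta'=6n\eta\Lambda^3$.

Put $Y=W^{-1/2}\hat L$ and $X=A-A'+Y+Y^T$. In $\|A-X\|_\omega^2$, the entries below the diagonal contribute $\|L-\hat L\|^2$. Those above contribute no more, because their weights are no larger. The diagonal contributes at most $Q(A')$. The total is at most $13n\eta\Lambda^3$. ∎

### A.3 Restoring normalization

Order the states by $\omega$, breaking ties by the first coordinate. Let $U(x)$ be the $\rho_1$-mass of the states preceding $x$. Then $U$ is uniform on $[0,1]$ under $\rho_1$, and $U(x)<U(y)$ implies $\omega(x)\le\omega(y)$. Put

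$$H(u)=\int_{U>u}\rho_1/\omega.$$

This function is finite for $u>\rho_1\{\omega=0\}$, and it is continuous on $[u,1]$ whenever $H(u)<\infty$.

Set $u_0=1$. As long as $u_j>0$, define

$$u_{j+1}=\sup\{u\in[0,u_j/\Lambda]:H(u)\ge\Lambda H(u_j)\},\qquad B_j=\{u_{j+1}<U\le u_j\},\qquad z_j=z1_{B_j},$$

with $\sup\emptyset=0$. Call $j$ *type I* if $u_{j+1}=u_j/\Lambda$, and *type II* otherwise. For type II we have $j\ge1$, and monotone convergence gives $H(u_{j+1})\le\Lambda H(u_j)<\infty$. For either type, continuity gives

$$H(u_{j+1})\ge\Lambda H(u_j)\quad\text{if }H(u)<\infty\text{ for some }0\le u<u_{j+1}. \tag{8}$$

This construction and the next lemma apply to any weight $\omega\ge0$.

**Lemma 2.** *Let $F$ be symmetric with $\|F\|_\omega<\infty$ and $\iint|F(x,y)|z(x)z(y)<\infty$. Whenever $u_J$ is defined, there is a symmetric $F'$ with*

$$\operatorname{rank}(F-F')\le2J,\qquad \|F'\|_\omega\le9\Lambda\|F\|_\omega,\qquad \|\sqrt\omega\,F'z\|\le3\sqrt{\Lambda u_J}\,\|F\|_\omega.$$

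*Proof.* Put

$$q_j=\frac{z1_{\{U\le u_{j+1}\}}}{u_{j+1}}\quad\text{(type I)},\qquad q_j=\frac{z1_{\{U>u_j\}}}{\omega H(u_j)}\quad\text{(type II)}.$$

In both cases $\langle q_j,z\rangle=1$. Let $\Pi(x,y)=\sum_{j<J}q_j(x)z_j(y)$, and split it by type as $\Pi_{\rm I}+\Pi_{\rm II}$.

For type I, $\|q_j\|\|z_j\|\le\sqrt\Lambda$ and the $z_j$ are orthogonal. The normalized $q_i,q_j$ have inner product at most $\Lambda^{-|i-j|/2}$, so their Gram matrix has operator norm at most $2$. Thus $\Pi_{\rm I}$ has operator norm at most $\sqrt{2\Lambda}$ on $L^2$. Its kernel is nonnegative and supported where $\omega(x)\le\omega(y)$, so the same bound holds on $L^2(\omega)$.

For type II, apply the same argument to $\sqrt\omega\,q_j$ and $z_j/\sqrt\omega$, using (8) for the inner products. It bounds $\sqrt\omega\,\Pi_{\rm II}\,\omega^{-1/2}$ by $\sqrt{2\Lambda}$ on $L^2$. This kernel dominates $\Pi_{\rm II}$, which is supported where $\omega(x)\ge\omega(y)>0$. Hence $I-\Pi$ has operator norm at most $3\sqrt\Lambda$ on both $L^2$ and $L^2(\omega)$.

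Take $F'=(I-\Pi)F(I-\Pi)^*$. Then $F-F'=\Pi F+(I-\Pi)F\Pi^*$ has rank at most $2J$. The norm bound follows by acting first on rows and then on columns. The last bound follows from $F'z=(I-\Pi)F(z1_{\{U\le u_J\}})$. ∎

### A.4 Counting the cells

Let $\mathcal N=\{\rho_0<\eta\Lambda^2\rho_1\}$ and $\beta=\rho_1(\mathcal N)$.

**Lemma 3.** *If $u_J>\beta$, then $J\le458n$.*

*Proof.* Since $\{\omega=0\}\subset\mathcal N$, (8) holds for all $j<J$. In this proof only, let $B_J=\{U\le u_J\}$ and $z_J=z1_{B_J}$. Put $Z_j=\rho_1(B_j)$ for $j\le J$ and $H_j=\int_{B_j}\rho_1/\omega$ for $j<J$. Then $Z_j\in[u_j/2,u_j]$ and $H_j\in[H(u_{j+1})/2,H(u_{j+1})]$. Hence

$$Z_i\le2\Lambda^{j-i}Z_j,\qquad H_j\le2\Lambda^{j-i}H_i\qquad(i\ge j). \tag{9}$$

The number $Z_j/H_j$ is a harmonic mean of $\omega$ on $B_j$. So $\omega\le Z_j/H_j$ on later cells, and $\omega\ge Z_j/H_j$ on earlier cells.

Let $b_{ik}$ be the operator norm of $1_{B_i}M1_{B_k}/\sqrt\eta$. Use $M(x,y)=\sqrt{\omega(x)/\omega(y)}\,M(y,x)$ and compare the harmonic means on $B_{i-1}$ and $B_{k+1}$. By (9),

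$$b_{ik}\le2\Lambda^{2-(i-k)}b_{ki}\qquad(i\ge k+2). \tag{10}$$

Write $b_{ik}=\Lambda^{R_{ik}/24}$. Call $(i,k)$ *heavy* if $R_{ik}\ge|i-k|+1$, and associate with it the interval $[i-R_{ik},i+R_{ik}]$.

*Step 1: heavy intervals cover $1,\dots,J-2$.* Fix $j$ in this range. Let $l=j+1$ for type I and $l=j-1$ for type II. Put

$$\zeta=z\min\{Z_j^{-1/2},(\omega H_j)^{-1/2}\}.$$

The integral of $\zeta^2$ over $B_l$ is $Z_{j+1}/Z_j$ for type I and $H_{j-1}/H_j$ for type II. In both cases it is at least $1/(2\Lambda)$. Its integral over $\mathcal N$ is at most $\beta/Z_j\le2\Lambda^{-2}$. Therefore $\|\zeta1_{B_l\setminus\mathcal N}\|\ge1/(2\sqrt\Lambda)$.

By the symmetry of $A$,

$$\sqrt{\rho_0}=Mz=f+\sqrt\omega\,g,\qquad f=\sum_{i\ge j}Mz_i,\qquad g=\sum_{i<j}M^*(z_i/\sqrt\omega).$$

Both $f$ and $g$ are nonnegative. Outside $\mathcal N$ it follows that $\sqrt\eta\,\Lambda\zeta\le f/\sqrt{Z_j}+g/\sqrt{H_j}$. Taking norms on $B_l\setminus\mathcal N$ and using (9),

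$$\tfrac12\sqrt\Lambda\le\sqrt2\sum_i\max(b_{li},b_{il})\,\Lambda^{-|i-j|/2}.$$

If no pair involving $l$ were heavy, the right side would be at most $2\sqrt2\,\Lambda^{1/12}$, a contradiction. The interval of a heavy pair involving $l$ contains $l\pm1$, and hence $j$.

*Step 2: heavy intervals force a large determinant.* Keep only the heavy intervals that are maximal under inclusion. Apply the Vitali covering lemma to their threefold dilates. We obtain heavy pairs $(i_a,k_a)$ with radii $R_a\ge1$, whose threefold dilated intervals are disjoint and whose ninefold dilated intervals cover $1,\dots,J-2$. Thus $J-2\le19\sum_aR_a$.

For $a\ne a'$, put $d=|i_a-i_{a'}|>3(R_a+R_{a'})\ge6$. Then $2d/3\le|i_a-k_{a'}|\le4d/3$. We must have $R_{i_ak_{a'}},R_{k_{a'}i_a}\le2d$. Otherwise one of these pairs would be heavy, with an interval containing both selected intervals, contrary to maximality. Together with (10), this gives

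$$b_{i_ak_{a'}}\le\Lambda^{d/12}\quad\text{if }i_a<i_{a'},\qquad b_{i_ak_{a'}}\le2\Lambda^{-d/4}\quad\text{if }i_a>i_{a'}.$$

Let $\xi_a,v_a$ be leading unit singular vectors of the block $(i_a,k_a)$. Each family is orthonormal, because its members have disjoint supports. Put

$$N_{aa'}=\Lambda^{(i_a-i_{a'})/6}\,\langle\xi_a,Mv_{a'}\rangle/\sqrt\eta.$$

This matrix is similar to a compression of $M/\sqrt\eta$, so $(\det N)^2\le D_\eta(M)<\Lambda^n$. Its diagonal entries are $\Lambda^{R_a/24}$. Its off-diagonal absolute row sums are at most $4\sum_{d\ge7}\Lambda^{-d/12}\le1$.

Ostrowski's inequality states that a strictly diagonally dominant matrix satisfies $|\det N|\ge\prod_a(|N_{aa}|-\sum_{a'\ne a}|N_{aa'}|)$. Hence

$$|\det N|\ge\prod_a(\Lambda^{R_a/24}-1)\ge\Lambda^{\sum_aR_a/48}.$$

So $\sum_aR_a<24n$ and $J\le456n+2$. ∎

### A.5 From kernels to models

**Lemma 4.** *Let $\hat p(x,y)=\mathbf f(x)^TS\mathbf f(y)h(y)$, where $S$ is a symmetric $r\times r$ matrix and $h>0$. Suppose that $\mathbf f\in L^2(\rho_0)$, $\mathbf fh/\rho_1\in L^2(\rho_1)$ and $\int\hat p(x,y)\,dy=1$ almost everywhere. Then $\mathcal E_{r+1}\le\|\hat p-p\|_{\rm HS}^2$. If $h=\mu\le C_1\rho_1$, the same holds for $\mathcal E^\mu_{r+1}$.*

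*Proof.* Put $w=h/\rho_1$, $\mathbf v=\int\mathbf fh$ and $\mathbf b=S\mathbf v$. Then $\mathbf f^T\mathbf b=1$, so $\mathbf v$ and $\mathbf b$ are nonzero. Let $w_R=\min(w,R)$. Let $\mathbf f_R=\mathbf f$ where $|\mathbf f|\le R$, and $\mathbf f_R=\mathbf b/|\mathbf b|^2$ elsewhere. Then $\mathbf f_R^T\mathbf b=1$ and $|\mathbf f_R|\le|\mathbf f|$.

By dominated convergence, $\mathbf f_R\to\mathbf f$ in $L^2(\rho_0)$ and $\mathbf f_Rw_R\to\mathbf fw$ in $L^2(\rho_1)$. Hence $\mathbf v_R=\int\mathbf f_Rw_R\rho_1\to\mathbf v\ne0$, and we can choose symmetric $S_R\to S$ with $S_R\mathbf v_R=\mathbf b$. The kernels $\mathbf f_R(x)^TS_R\mathbf f_R(y)w_R(y)\rho_1(y)$ have unit row integrals and converge to $\hat p$ in norm.

The components of $\mathbf f_R$, together with $w_R$, span a space of bounded functions that contains $1$. Take a basis $1,g_2,\dots,g_d$, where $d\le r+1$. For small $\delta>0$, the functions $\chi_i=\delta(1+\delta g_i)$ for $i\ge2$ and $\chi_1=1-\sum_{i\ge2}\chi_i$ form a nonnegative basis with sum one. In this basis the kernel has the form (2), with $\hat\mu=w_R\rho_1/\int w_R\rho_1$. The unit row integrals and linear independence give the last constraint in (3). If $h=\mu\le C_1\rho_1$, then $\hat\mu=\mu$ for $R\ge C_1$. ∎

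**Remark.** Lemma 4 applies to $p_X$, with $h=\mu$, whenever $X$ is symmetric of rank $r$, $Xz=Az$, and $\|X\|_{\tilde\omega}<\infty$ for some strictly positive $\tilde\omega\ge\omega$. Indeed, almost all rows of $X$ lie in $L^2$, almost all columns lie in $L^2(\tilde\omega)$, and rows and columns span the same space. Take a basis $\mathbf g$ of that space and put $\mathbf f=\mathbf gz/\mu$.

### A.6 Proof of Proposition 1

Take $X$ from Lemma 1 and put $F=A-X$. It satisfies the hypotheses of Lemma 2, because $A\ge0$ and $\langle z,Az\rangle=1$.

**Step 1: under (6), $\mathcal E_{1000n}=O(n\eta\Lambda^5)$.**

Let $J=460n$, or let $J$ be the first index with $u_J=0$ if that occurs earlier. By Lemma 3, $u_J\le\beta\Lambda^{-n}$. Take $F'$ from Lemma 2 and put $X'=A-F'$. This kernel is symmetric, has rank at most $925n$, and satisfies

$$\|A-X'\|_\omega^2=\|F'\|_\omega^2=O(n\eta\Lambda^5).$$

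If $\beta=0$, then $\omega>0$ almost everywhere and $F'z=0$. The Remark finishes this case.

If $\beta>0$, we send the remaining normalization defect to a small auxiliary set. Split $\mathcal N$ into $\lceil T_0/\eta\rceil\le D_\eta(M)<\Lambda^n$ sets of equal $\rho_1$-mass. One of them, $B$, satisfies

$$\|1_BM\|^2+\|M1_B\|^2\le2\eta,\qquad \rho_1(B)\ge u_J,\qquad \rho_0(B)\le\eta\Lambda^2\rho_1(B).$$

Write $p_{X'}=\mathbf f(x)^TS\mathbf f(y)\mu(y)$. Let $p_R$ be its restriction to $G_R\times G_R$, extended by zero, where

$$G_R=\{x\notin B:\ |\mathbf f(x)|\le R,\ \mu(x)\le R\rho_1(x)\}.$$

Put $\nu=\rho_11_B/\rho_1(B)$ and $e(x)=1_{B^c}(x)\big(1-\int p_R(x,y)\,dy\big)$. For $s>0$, let $h=\min(\mu,R\rho_1)$ on $B^c$ and $h=s\nu$ on $B$. With $\bar e=\int eh$, define

$$\hat p(x,y)=p_R(x,y)+e(x)\nu(y)+1_B(x)\Big[\Big(1-\frac{\bar e}s\Big)\nu(y)+\frac{e(y)h(y)}s\Big].$$

The rows of $\hat p$ integrate to one. The kernel $\hat p(x,y)/h(y)$ is symmetric, has bounded factors, and has rank at most $925n+2$. The ratio $h/\rho_1$ is also bounded, so Lemma 4 applies.

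Let $s\to\infty$ and then $R\to\infty$. We bound the limiting norm of $\hat p-p$ on three blocks.

- On $B^c\times B^c$ it is at most $\|F'\|_\omega$, by dominated convergence.
- On the rows in $B$ it is at most $\|1_BM\|+\sqrt{\rho_0(B)/\rho_1(B)}\le\sqrt{2\eta}+\sqrt\eta\,\Lambda$.
- On $B^c\times B$ the norm is at most $\|M1_B\|+\|\sqrt{\rho_0}\,e\|/\sqrt{\rho_1(B)}$. In $L^2(B^c)$,
$$\sqrt{\rho_0}\,e\to M(z1_B)+\sqrt\omega\,F'z-\sqrt\omega\,F'(z1_B).$$
By Lemma 2 and $u_J\le\rho_1(B)$, the limit is at most $2\sqrt{2\eta}+3\sqrt\Lambda\|F\|_\omega+\|F'\|_\omega$.

The squares of all three bounds are $O(n\eta\Lambda^5)$.

**Step 2: if also $\mu\le C_1\rho_1$ and $C_1\le\Lambda^n$, then $\mathcal E^\mu_{1000n}=O(n\eta\Lambda^5)$.**

Put $\delta=\eta/C_1^2$, $\tilde\omega=\max(\omega,\delta)$ and $B=\{\omega<\delta\}$. A subscript $B$ on a kernel denotes restriction to $B\times B$.

Since $Az\le C_1z$, the Schur test bounds the operator norm of $A$ by $C_1$. The singular values of $M_B$ are therefore at most $\sqrt\eta$. Using $x\le2\log(1+x)$ on $[0,1]$,

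$$\|A_B\|_\omega^2=\|M_B\|^2\le2\eta\log D_\eta(M_B)\le2n\eta\log\Lambda.$$

Let $g=A_Bz$ and $Y(x,y)=g(x)g(y)/\langle g,z\rangle$, with $Y=0$ if $g=0$. Then $Yz=A_Bz$. As $0\le g\le C_1z$, we have $\|Y\|\le C_1$ and $\|Y\|_{\tilde\omega}^2\le\eta$. Outside $B\times B$ we have $\tilde\omega(x)\le\omega(x)+\omega(y)$, so $\|F-F_B\|_{\tilde\omega}^2\le2\|F\|_\omega^2$.

Now build the cells of A.3 for the weight $\tilde\omega$. Here $H(0)\le1/\delta$. For $u\le\Lambda^{-n-1}$ we have $\mu\{U>u\}\ge1/2$, so Cauchy–Schwarz gives

$$\tfrac14\le H(u)\int\frac{\mu^2\tilde\omega}{\rho_1}\le H(u)(1+\delta C_1).$$

Since $1/\eta\le D_\eta(M)<\Lambda^n$, it follows that

$$H(0)/H(u)\le4(C_1^2/\eta+C_1)\le8\Lambda^{3n}.$$

By (8) and $u_j\le\Lambda^{-j}$, we have $u_J=0$ for some $J\le4n+2$.

Apply Lemma 2 to $F-F_B$ with this weight and this $J$. The resulting $F'$ has $F'z=0$. The symmetric kernel

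$$X'=A-A_B+Y-F'=(X-X_B)+Y+(F-F_B-F')$$

has rank at most $10n+1+2J$, has finite $\tilde\omega$-norm, and satisfies $X'z=Az$. The preceding bounds give $\|A-X'\|_\omega^2=O(n\eta\Lambda^5)$. The Remark completes this step.

**Step 3: choice of the parameters.**

Let $\varepsilon>0$ and put

$$\tilde T_j=T_j+\varepsilon,\qquad G=(\tilde T_0\cdots\tilde T_{m-1})^{1/m},\qquad \eta=\frac{\tilde T_{2m}}{2m}.$$

Then $\prod_{i>2m}(1+\sigma_i^2/\eta)\le e^{2m}$. For $1\le j\le m$ and $i\in\{2j-1,2j\}$,

$$\tilde T_{j-1}\ge\sum_{l=j}^{2j-1}\sigma_l^2+\tilde T_{2m}\ge j(\sigma_i^2+\eta).$$

Therefore

$$D_\eta(M)\le e^{2m}\Big(\frac{G^m}{m!\,\eta^m}\Big)^2\le\Big(\frac{e^2G}{m\eta}\Big)^{2m}.$$

Let $\kappa=1$ for (4) and $\kappa=C_1\ge1$ for (5). Take $n=10m$ and $\Lambda=2^{48}(\kappa D_\eta(M))^{1/n}$. Then (6) holds, $\kappa\le\Lambda^n$, and $n\eta\Lambda^5=O(\kappa^{1/m}G)$. Apply Step 1 or Step 2, respectively, and let $\varepsilon\to0$. ∎

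### A.7 Proof of Proposition 2

Put $N=2m$ and $G=(a_1\cdots a_N)^{1/N}$. We use the following theorem (Horn, 1954; for the real triangular form, Jiang et al., 2005): for any positive numbers $s_1,\dots,s_N$, there is a real lower triangular matrix with these singular values whose diagonal entries all equal their geometric mean.

Let $L$ be such a matrix for $s_i^2=a_i/N$. Then $L_{ii}^2=G/N$ and $\sum_{i\ge j}s_i^2\le a_j$.

*A matrix example.* For $0<\gamma<1$, let $\omega_i=\gamma^{N-i}$ and $W=\operatorname{diag}(\omega_i)$. Let $A$ be the symmetric matrix with $A_{ij}=L_{ij}/\sqrt{\omega_i}$ for $i\ge j$. For any symmetric $X$ and $i>j$,

$$(W^{1/2}X)_{ji}=\gamma^{(i-j)/2}(W^{1/2}X)_{ij}.$$

So $W^{1/2}A\to L$ as $\gamma\to0$. Likewise, every finite limit of matrices $W^{1/2}X$, with $X$ symmetric of rank at most $m$, is lower triangular of rank at most $m$. Such a limit has at least $m$ zero diagonal entries, so its squared distance to $L$ is at least $G/2$. We can therefore fix $\gamma$ so small that

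$$\sum_{i\ge j}\sigma_i(W^{1/2}A)^2\le2a_j\quad(1\le j\le N),\qquad \|W^{1/2}(A-X)\|^2\ge G/3 \tag{11}$$

for all symmetric $X$ of rank at most $m$.

*The process.* Partition $[0,1/2]$ into intervals $I_1,\dots,I_N$. Let $\varphi_i$ be the normalized mean-zero Haar function on $I_i$. Set $\rho_0=\omega_i$ on $I_i$. On $(1/2,1]$, let $\rho_0$ be the constant in $[1,2]$ that makes it a density. For small $\alpha>0$,

$$p(x,y)=1+\alpha\sum_{i,j}A_{ij}\varphi_i(x)\varphi_j(y)$$

is a positive reversible transition density with $\mu=\rho_1=1$. Its nonzero singular values are $1$ and those of $\alpha W^{1/2}A$. Hence $T_j\le2\alpha^2a_j$.

Suppose that along a sequence $\alpha\to0$ there are models $\hat p=1+\alpha Y$ of dimension at most $m$ with squared error below $\alpha^2G/4$. Since $\rho_0$ is bounded below, the kernels $Y$ are bounded in $L^2$. The matrix

$$X_{ij}=\langle\varphi_i,Y\varphi_j\rangle=\alpha^{-1}\langle\varphi_i,\hat p\,\varphi_j\rangle$$

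has rank at most $m$. By Bessel's inequality, $\|W^{1/2}(A-X)\|^2\le G/4$.

Whatever its equilibrium density, a model of the form (2) satisfies Kolmogorov's cycle identity

$$\hat p(x,y)\,\hat p(y,x')\,\hat p(x',x)=\hat p(y,x)\,\hat p(x',y)\,\hat p(x,x').$$

Multiply by $\varphi_i(x)\varphi_j(y)$ and integrate over all three variables. The terms quadratic and cubic in $Y$ are bounded by fixed multiples of $\alpha^2\|Y\|^2$ and $\alpha^3\|Y\|^3$. The remaining terms are $\alpha X_{ij}$ on the left and $\alpha X_{ji}$ on the right. Thus $X_{ij}-X_{ji}\to0$.

A subsequential limit of $X$ is then symmetric, has rank at most $m$, and violates (11). So $\mathcal E_m\ge\alpha^2G/4$ for all sufficiently small $\alpha$. Take $\varepsilon=2\alpha^2$. The last assertion follows by setting $a_2=\dots=a_{2m}=1$ and letting $a_1\to\infty$. ∎
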